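\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{propositionA}{Proposition A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}

\title{How many replicas tell a neural network\\ from a spin glass?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the Hopfield network with $N$ Ising neurons and $p\sim\alpha N$ Gaussian patterns, in zero field and strictly inside its annealed region, $\beta(1+\sqrt\alpha)<1$. There the decomposition of Barra, Genovese, Guerra and Tantari associates with the network a Sherrington-Kirkpatrick (SK) model at inverse temperature $\beta_1=\beta\sqrt{p/N}/(1-\beta)$. We ask whether the two systems can be told apart by an observer who sees $n$ independent equilibrium configurations, but not the couplings. We prove that the answer changes when $n$ is of the order of the cube root of the number of memories, and we compute the limiting total variation distance across the transition. An asymptotically optimal test sums the overlaps around triangles of replicas, and no other SK model strictly inside its high temperature phase imitates the network better. These results follow from an explicit approximation, in total variation, of the joint law of order $N^{1/3}$ replicas, valid for a class of orthogonally invariant couplings at high temperature.
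\end{abstract}

\section*{Introduction}

The analogy between associative memories and spin glasses is as old as the statistical mechanics of neural networks \cite{hopfield,ags}. It is usually expressed through free energies. In an experiment, however, one records the activity of the neurons, while the synapses stay hidden. One may then wonder how much of the analogy holds for the recordings themselves.

For Gaussian patterns the analogy was made quantitative by Barra, Genovese, Guerra and Tantari \cite{BGGT}. They showed that throughout the annealed region the free energy of the network is a combination of those of an SK model and of a Gaussian spin glass, and that the same is true of the replica symmetric expressions outside it. In the annealed region their formulas assign to the SK component the inverse temperature
\[
\beta_1=\frac{\sqrt\alpha\,\beta}{1-\beta}.
\]
Moreover, the variance they find for the rescaled neuronal overlap, under a Gaussian ansatz, can be rewritten as $1/(1-\beta_1^2)$, which is the SK value. So at this level the load and the noise enter only through one number. Our question is whether the SK model at $\beta_1$ is an actual substitute for the network: \emph{how many equilibrium configurations are needed to tell the two apart?}

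Much has been proved since \cite{BGGT}. The free energy is now known at every load and temperature \cite{CCM,ABCHIM}, and its high temperature fluctuations are known for general priors \cite{CL}. At large load it approaches the SK free energy \cite{zhao}. Central limit theorems for the overlaps of a fixed number of SK replicas are classical \cite{GT,tala}, and the inference of patterns from configurations has its own literature \cite{CMS}. These works do not describe the joint law of a growing number of replicas, and we know of no earlier answer to the question above.

Let $P^{NN}_{N,n}$ and $P^{SK}_{N,n}$ be the laws of $n$ replicas of the two systems, averaged over the disorder, with $\beta_1$ computed at the ratio $p/N$. We prove that if $p/N\to\alpha>0$, $0<\beta<1/(1+\sqrt\alpha)$ and $n^3/p\to t\in[0,\infty]$, then
\begin{equation}\label{main}
\lim_{N\to\infty}d_{TV}\big(P^{NN}_{N,n},P^{SK}_{N,n}\big)
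=\erf\left(\sqrt{\frac{t}{48}}\,\Big(\frac{\beta_1^2}{1-\beta_1^2}\Big)^{3/2}\right).
\end{equation}
Thus, at any finite load, no statistic of $o(p^{1/3})$ configurations can reveal that the system stores memories.

The closest results concern random matrices that are observed directly. An $n\times n$ Wishart matrix with $p$ degrees of freedom can be told from a Gaussian one when $n^3$ is at least of order $p$, and not before \cite{BDER,JL}. The triangle statistic comes from \cite{BDER}, the error function profile was found by R\'acz and Richey \cite{RR}, and the threshold for anisotropic Gaussian vectors is in \cite{BBH}. Here the matrix is hidden and the data are discrete. Their law contains the factor $Z^{-n}$, where $\ln Z$ has fluctuations of order one and $n$ diverges, so it cannot be replaced by an annealed law.

To deal with this factor we condition on the spectrum and compare $Z$ with the spherical partition function. A conditional second moment of this kind is used in \cite{BS}. The sharp sphere-to-cube comparison is due to Du and Huang for the critical SK model; see \cite{CLSX} for an account and an extension. The role of the $R$-transform goes back to \cite{MPR}. We need spherical integrals of rank $N^{1/3}$ up to a factor $1+o(1)$, which is finer than the exponential asymptotics of \cite{HK}; our starting point for them is the Gaussian representation of \cite{GM}. Finally, we handle the discreteness of the overlaps by adding Gaussian noise to them and then deconvolving.

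In Section One we define the models and a class of couplings containing both. In Section Two we obtain the joint law of the replicas, and in Section Three we use it to compare the network with the spin glass. Conclusions follow, and an appendix contains the estimates on spherical integrals.

\section{The models, their replicas and basic properties}

\subsection{The network and the spin glass}

A symmetric $N\times N$ matrix $J$ defines a Boltzmann state on $\{-1,1\}^N$,
\[
\omega(\sigma)=2^{-N}Z^{-1}e^{\frac12\sigma\cdot J\sigma},\qquad Z=2^{-N}\sum_\sigma e^{\frac12\sigma\cdot J\sigma},
\]
which does not depend on the diagonal of $J$. The network and the SK model correspond to
\[
J^{NN}_{ij}=\frac\beta N\sum_{\mu=1}^p\xi^\mu_i\xi^\mu_j,\qquad J^{SK}=\frac{\beta_1}{\sqrt N}\,W .
\]
The $\xi_i^\mu$ are independent unit Gaussians and $W$ is a GOE matrix, with variance $1$ off the diagonal and $2$ on it. We write $\Omega$ for the replicated state $\omega^{\otimes n}$. The law of the observed configurations $(\sigma^1,\dots,\sigma^n)$ is
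\[
P_{N,n}=\E\,\omega^{\otimes n}.
\]
We denote by $\|\cdot\|_1$ the total mass norm of signed measures, so that $d_{TV}(P,P')=\frac12\|P-P'\|_1$.

\subsection{The observables}

Let $q_{ab}=\sigma^a\cdot\sigma^b/N$, and let $x$ be the $n\times n$ matrix with $x_{ab}=\sqrt N q_{ab}$ for $a\neq b$ and $x_{aa}=0$. We identify symmetric matrices with zero diagonal with vectors of $\R^m$, $m=\binom n2$, and write $|x|^2=\sum_{a<b}x_{ab}^2$. The main observable is
\[
\Delta(x)=\frac{\tr x^3}{6\sqrt N}=N\sum_{a<b<c}q_{ab}q_{bc}q_{ca}.
\]
We also need
\[
A=\frac{\tr x^2}{n^2},\quad B=\frac1{n^3}\sum_{a,b}x_{ab}^4,\quad D=\frac1{n^3}\sum_a\Big(\sum_bx_{ab}^2\Big)^2,\quad M=\frac{\tr x^4}{n^3},
\]
and the symmetric convex sets $\G_K=\{x:M(x)\le K\}$. Note that $B\le D\le M$ and $A^2\le D$.

\subsection{Regular couplings}

For a compactly supported probability measure $\mu$, and $z$ to the right of its support, set $G_\mu(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$ and $R_\mu(\theta)=G_\mu^{-1}(\theta)-1/\theta$. At $z=G_\mu^{-1}(\theta)$ we have
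\begin{equation}\label{Rprime}
R_\mu'(\theta)=\theta^{-2}-\Big(\int(z-\lambda)^{-2}d\mu\Big)^{-1},
\end{equation}
so $0<R_\mu'<\theta^{-2}$ unless $\mu$ is a point mass. Let $\mu_N$ be the empirical law of the eigenvalues $\lambda_1,\dots,\lambda_N$ of $J$, and $R_N=R_{\mu_N}$. We call a sequence of orthogonally invariant random matrices $J$ \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $\mu_N$ converges weakly in probability to a deterministic $\mu$ which is not a point mass. There are constants $z_*$ and $C$ such that $G_\mu(z_*)>1$ and, with probability tending to one, all $\lambda_i\in[-C,z_*-1/C]$.
\item[(R2)] $\sup_{0<\theta\le1}R'_\mu(\theta)<1$.
\item[(R3)] $N^{2/3}\big(R_N'(1)-\beta_{1,N}^2\big)\to0$ in probability, for some deterministic sequence $\beta_{1,N}>0$.
\end{itemize}
The \emph{parameters} of a regular sequence are
\[
\beta_1=\beta_{1,N},\qquad \kappa=\tfrac12R_\mu''(1),
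\]
and we put $s=1/(1-\beta_1^2)$. The sequence $\beta_1$ converges in $(0,1)$. We keep the dependence of $\beta_1$ and $s$ on $N$ implicit, and use the same letters for their limits in formulas that describe a limit.

Both models are regular in their high temperature regions, also when the temperature depends on $N$ and converges. For the SK model with $0<\lim\beta_1<1$, the law $\mu$ is a semicircle, $R_\mu(\theta)=\beta_1^2\theta$, and $G_\mu$ equals $1/\beta_1>1$ at the edge. For the network with $p/N\to\alpha>0$ and $0<\lim\beta<1/(1+\sqrt\alpha)$, it is a Marchenko-Pastur law,
\[
R_\mu(\theta)=\frac{\alpha\beta}{1-\beta\theta},
\]
and $G_\mu$ equals $1/(\beta(1+\sqrt\alpha))>1$ at the edge. The largest eigenvalue converges to the edge in both cases \cite{BSbook}. This gives (R1), and (R2) holds because $R_\mu'$ is nondecreasing.

By the central limit theorems for linear statistics \cite{BScl,joh}, $G_{\mu_N}$ and its derivative are within $O(1/N)$ in probability of those of the Marchenko-Pastur or semicircle law with the finite size parameters, locally uniformly to the right of the edge. By (\ref{Rprime}) this gives (R3), and the parameters are
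\begin{equation}\label{parameters}
\text{network: }\ \beta_1=\sqrt{\frac pN}\,\frac{\beta}{1-\beta},\quad\kappa=\frac{\beta_1^3}{\sqrt\alpha};\qquad\quad\text{SK: }\ \beta_1,\quad\kappa=0.
\end{equation}

\section{The joint law of the replicas}

Throughout this section $J$ is regular and
\[
\frac{n^3}{N}\to\tau\in(0,\infty),\qquad v=\frac{\tau s^3}{6}.
\]
We write $J=O\Lambda O^T$, with $O$ Haar distributed and independent of $\Lambda=\diag(\lambda_i)$, and we condition on $\Lambda$. By passing to almost surely convergent subsequences, it is enough to treat deterministic spectra satisfying (R1)--(R3). Hence $\E$ is the average over $O$, and $P=P_{N,n}$. Constants $c,C$ may change from line to line and may depend on $K$, but not on $N$.

\subsection{Removing the partition function}

For vectors $u^1,\dots,u^k\in\R^N$ with $u^a\cdot u^b=NQ_{ab}$, define the spherical integral
\[
I(Q)=\E\exp\Big(\frac12\sum_au^a\cdot Ju^a\Big).
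\]
It depends only on the eigenvalues of $Q$, and $I(1)=\E Z$ is the partition function of the spherical model. Let $\nu$ be the uniform law of $n$ points of $\{-1,1\}^N$, and $\nu^\circ$ that of $n$ points of the sphere of radius $\sqrt N$. Put
\[
L=\frac{Z}{I(1)},\qquad F(x)=\frac{I(\mathrm{Id}+x/\sqrt N)}{I(1)^n}.
\]
Since the spherical partition function does not depend on $O$,
\begin{equation}\label{twoids}
\int F\,d\nu^\circ=1,\qquad\text{while}\qquad F\nu=\E\big[L^n\omega^{\otimes n}\big].
\end{equation}

\begin{lemma}\label{second}
We have $\E(L-1)^2\le C/N$. Moreover $\Omega(x_{12}^4)$ and the operator norm of $\Sigma=\omega(\sigma\sigma^T)$ are bounded in probability.
\end{lemma}

\begin{proof}
Let $(e,e')$ be a uniformly random orthonormal pair, and
\[
f(q)=I(1)^{-2}\,\E\exp\Big(\frac N2\big[(1+q)\,e\cdot\Lambda e+(1-q)\,e'\cdot\Lambda e'\big]\Big),\qquad q\in\R.
\]
For $|q|\le1$ this is the normalized spherical integral of two replicas with overlap $q$. Exchanging $e$ and $e'$ shows that $f(q)=\sum_kf_kq^{2k}$ with $f_k\ge0$. Also, $\ln f$ is $CN$-Lipschitz.

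Let $\Psi$ be the function defined in the Appendix. Its derivative is locally Lipschitz, $\Psi''\le\theta^{-2}$ almost everywhere, and $\Psi''=R_N'\to R_\mu'$ uniformly on compact subsets of $(0,G_\mu(z_*))$. By (R1) and (R2) there is $\gamma_0<1$ such that, for each $\epsilon>0$ and $N$ large, $\Psi''\le\gamma_0$ on $[\epsilon,2]$. Proposition A(i) then gives
\[
f(q)\le C_\epsilon e^{\gamma_0Nq^2/2}\qquad(|q|\le1-\epsilon).
\]
The Lipschitz bound extends this to $|q|\le1+\epsilon$, with $\gamma_0+O(\epsilon)$ in place of $\gamma_0$. Fixing $\epsilon$ small, we find $\gamma_1<1$ with $f((1+\epsilon)q)\le Ce^{\gamma_1Nq^2/2}$ for $|q|\le1$. Under $\nu$ the variable $\sqrt Nq$, $q=q_{12}$, is sub-Gaussian with constant one. Therefore
\begin{equation}\label{fmom}
\nu\big(q^{2j}f((1+\epsilon)q)\big)\le C_jN^{-j},\qquad j\ge0.
\end{equation}

Next, $\nu(q^{2k})\le(2k-1)!!\,N^{-k}$ and $\nu^\circ(q^{2k})=(2k-1)!!/\prod_{l<k}(N+2l)$. It follows that
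\[
\nu(q^{2k})-\nu^\circ(q^{2k})\le\frac{k^2}{N}\,\nu(q^{2k}).
\]
We sum against the coefficients of $f$, and use $(k+1)^2\le C(1+\epsilon)^{2k}$ and (\ref{fmom}), to get
\begin{equation}\label{fdiff}
\nu(q^{2j}f)-\nu^\circ(q^{2j}f)\le CN^{-1-j},\qquad j=0,1.
\end{equation}
For $j=0$ the left side is $\E L^2-1=\E(L-1)^2$.

For $j=1$, note that the mean of $LO^T\Sigma O$ is the covariance matrix $\Sigma^\circ$ of the spherical model with couplings $\Lambda$. We have $\E\|L\Sigma\|_F^2=N^2\nu(q^2f)$ and $\|\Sigma^\circ\|_F^2=N^2\nu^\circ(q^2f)$, so (\ref{fdiff}) says that
\[
\E\|LO^T\Sigma O-\Sigma^\circ\|_F^2\le C.
\]
Since $L\to1$ in probability and $\|\Sigma^\circ\|_\op\le C$ by Proposition A(ii), $\|\Sigma\|_\op$ is bounded in probability. Finally $\E[L^2\Omega(x_{12}^4)]=N^2\nu(q^4f)\le C$ by (\ref{fmom}).
\end{proof}

We draw two consequences. First, by (\ref{twoids}),
\begin{equation}\label{oneside}
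\|(P-F\nu)_+\|_1\le\E(1-L^n)_+\le n\,\E|1-L|\le Cn/\sqrt N\to0 .
\end{equation}
Second, in the expansion of $\tr x^4$ a term with four distinct indices has $\Omega$-average $N^{-2}\tr\Sigma^4$. There are at most $2n^3$ other nonzero terms, each with average at most $\Omega(x_{12}^4)$. Hence $\Omega(M)\le n\|\Sigma\|_\op^4/N+2\Omega(x_{12}^4)$, and
\begin{equation}\label{tight}
\lim_{K\to\infty}\liminf_{N\to\infty}P(\G_K)=1 .
\end{equation}

The bound (\ref{oneside}) is one sided, and $F\nu$ may have a very large mass. To turn it into an approximation we must show that the mass of $F\nu$ on $\G_K$ is at most $1+o(1)$. We do so by comparing the cube with the sphere.

\subsection{Gaussian overlaps and spherical replicas}

Let $\gamma_s$ be the law on $\R^m$ of independent $\cN(0,s)$ coordinates.

\begin{lemma}\label{gauss}
Let $g$ have law $\gamma_1$ and $y=x+g$. The following hold uniformly in $x\in\G_K$.
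\begin{itemize}
\item[(a)] Up to errors vanishing in probability, $A(y)=A(x)+1$, $B(y)=B(x)$,
\[
D(y)=D(x)+2A(x)+1,\qquad M(y)=M(x)+4A(x)+2 .
\]
\item[(b)] The law of $\Delta(y)-\Delta(x)$ is within $o(1)$, in total variation, of the centered normal law with variance $\frac\tau6\big(3M(x)-3D(x)+3A(x)+1\big)$.
\end{itemize}
Moreover $\int_{\G_K}e^{t\Delta}d\gamma_s$ is bounded in $N$, for each real $t$.
\end{lemma}

\begin{proof}
The expectations of $A(y),B(y),D(y)$ are the stated values up to $O(1/n)$, by direct computation. The combination $M-2D+B$ is the part of $n^{-3}\tr x^4$ with four distinct indices. It is multilinear in the entries, so its expectation is unchanged by adding $g$, and this gives the expectation of $M(y)$. The functions $(n^2A)^{1/2}$, $(n^3B)^{1/4}$, $(n^3D)^{1/4}$ and $(n^3M)^{1/4}$ are norms dominated by the Frobenius norm. By Gaussian concentration they fluctuate by $O(1)$ in every $L^k$. This proves (a).

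The difference $\Delta(y)-\Delta(x)$ is a sum of centered orthogonal terms of degrees $1,2,3$ in $g$, with variances
\[
\frac1N\sum_{a<b}(x^2)_{ab}^2=\frac{n^3}{2N}\big(M(x)-D(x)\big),\qquad\frac{n-2}{N}|x|^2,\qquad\frac1N\binom n3 .
\]
We use the second order Poincar\'e inequality \cite[Theorem 2.2]{chat}: a polynomial $U(g)$ with variance $\varsigma^2$ is within
\[
2\sqrt5\,\varsigma^{-2}\big(\E|\nabla U|^4\big)^{1/4}\big(\E\|\nabla^2U\|_\op^4\big)^{1/4}
\]
in total variation of the normal law with the same mean and variance. Here
\[
|\nabla\Delta(y)|^2\le\frac{\tr y^4}{N},\qquad\|\nabla^2\Delta(y)\|_\op\le\frac{2\|y\|_\op}{\sqrt N}\le\frac{2(\tr y^4)^{1/4}}{\sqrt N},
\]
so the bound is $O(N^{-1/4})$. This proves (b).

The gradient estimate also shows that $\Delta$ is $C$-Lipschitz on the convex set $\G_K$. It is odd, so it has an odd $C$-Lipschitz extension to $\R^m$. Gaussian concentration for this extension gives the last claim.
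\end{proof}

Taking $x=0$ and rescaling, we see that under $\gamma_s$
\begin{equation}\label{typical}
(A,B,D,M)\to(s,0,s^2,2s^2)\ \text{ in probability},\qquad\Delta\Rightarrow\cN(0,v).
\end{equation}
From now on $K$ is larger than the limit of $2s^2$. Define the finite measures
\[
\rho_K=s^{-m/2}e^{\beta_1^2|x|^2/2}\,\one_{\G_K}\,\nu,\qquad\rho_K^\circ=s^{-m/2}e^{\beta_1^2|x|^2/2}\,\one_{\G_K}\,\nu^\circ,
\]
and the finite measure on the real line
\[
\chi_0=e^{v\beta_1^6/2}\,\cN(v,v).
\]

Under $\nu^\circ$ the matrix $x$ has the density of a null sample correlation matrix \cite[Chapter 5]{muir}, namely
\[
(\pi N)^{-m/2}\prod_{j=0}^{n-1}\frac{\Gamma(N/2)}{\Gamma((N-j)/2)}\ \det\big(\mathrm{Id}+x/\sqrt N\big)^{(N-n-1)/2}.
\]
By Stirling's formula the constant is $(2\pi)^{-m/2}e^{-\tau/12+o(1)}$. On $\G_K$ we have $\|x/\sqrt N\|_\op=O(N^{-1/4})$, so the logarithm of the determinant can be expanded to fourth order. The image of $\rho^\circ_K$ under $x$ is therefore
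\begin{equation}\label{sphere}
\exp\Big(\Delta-\frac\tau{12}+\frac\tau4A-\frac\tau8M+o(1)\Big)\one_{\G_K}\,\gamma_s .
\end{equation}
Since $\beta_1^2s=s-1$, we have
\[
\frac v2-\frac{\tau}{12}+\frac{\tau s}4-\frac{\tau s^2}4=\frac{\tau(s-1)^3}{12}=\frac{v\beta_1^6}{2}.
\]
By (\ref{typical}) and Lemma \ref{gauss}, under $\rho_K^\circ$ the pair $(A,M)$ concentrates at $(s,2s^2)$, and the law of $\Delta$ converges to $\chi_0$ together with all its exponential moments.

\subsection{Ising replicas}

On the cube the overlaps live on a lattice. After a Gaussian smoothing, however, their law is governed by a single site. For $y\in\R^m$ let
\[
\zeta(y)=2^{-n}\sum_{\eta\in\{-1,1\}^n}\exp\Big(\frac{\beta_1}{\sqrt N}\sum_{a<b}y_{ab}\eta_a\eta_b\Big),
\qquad\text{so that}\quad\nu\big(e^{\beta_1x\cdot y}\big)=\zeta(y)^N .
\]

\begin{lemma}\label{onesite}
Uniformly in $y\in\G_K$,
\[
N\ln\zeta(y)=\frac{\beta_1^2}{2}|y|^2+\beta_1^3\Delta(y)+\frac{\tau\beta_1^4}{8}\Big(M-2D+\frac23B\Big)(y)+o(1).
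\]
\end{lemma}

\begin{proof}
Put $Y=\beta_1y/\sqrt N$ and $r_a=(Y^2)_{aa}$. Then
\[
\|Y\|_F=O(N^{-1/6}),\quad r_a^{1/2}\le\|Y\|_\op=O(N^{-1/4}),\quad\sum_ar_a^2\le\|Y^2\|_F^2=O(N^{-1}).
\]
Let $V=\frac12\eta\cdot Y\eta$. For $t\in[0,1]$, let $\langle\cdot\rangle_t$ be the uniform average on $\eta$ tilted by $e^{tV}$. By the Hanson-Wright inequality \cite{versh}, $V$ has subexponential norm $O(N^{-1/6})$. So the density of $\langle\cdot\rangle_t$ equals $1+tV$ up to an error $O(N^{-1/3})$ in $L^2$. Moments of linear forms in $\eta$ can then be bounded by the Cauchy-Schwarz and Khintchine inequalities.

Put $h=Y\eta$. If $\psi$ does not depend on $\eta_a$, summing over $\eta_a$ gives $\langle\eta_a\psi\rangle_t=\langle\psi\tanh(th_a)\rangle_t$. Hence
\[
2\frac d{dt}\ln\zeta(ty)=\sum_a\langle h_a\tanh(th_a)\rangle_t=t\sum_a\langle h_a^2\rangle_t-\frac{t^3}3\sum_a\langle h_a^4\rangle_t+O\Big(\sum_ar_a^3\Big).
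\]
The error is $O(N^{-3/2})$, and
\[
\sum_a\langle h_a^4\rangle_t=3\sum_ar_a^2-2\sum_{a,b}Y_{ab}^4+O(N^{-7/6}).
\]

Let $Y'$ be $Y^2$ with its diagonal set to zero, and $h'=Y'\eta$. Then $\sum_ah_a^2=\tr Y^2+\eta\cdot h'$. The same summation rule gives
\[
\langle\eta\cdot h'\rangle_t=t\langle h\cdot h'\rangle_t+O\Big(\sum_ar_a^{3/2}\Big(\sum_bY_{ab}'^{\,2}\Big)^{1/2}\Big)=t\langle h\cdot h'\rangle_t+O(N^{-5/4}).
\]
Under the uniform law, $h\cdot h'=\eta\cdot YY'\eta$ has mean $\tr Y^3$ and standard deviation $O(\|YY'\|_F)=O(N^{-3/4})$. Its covariance with $V$ is $\tr(Y^2Y')=\tr Y^4-\sum_ar_a^2$. Therefore
\[
\langle h\cdot h'\rangle_t=\tr Y^3+t\Big(\tr Y^4-\sum_ar_a^2\Big)+O(N^{-13/12}).
\]
Collecting terms and integrating in $t$, we obtain
\[
\ln\zeta(y)=\frac{\tr Y^2}4+\frac{\tr Y^3}6+\frac18\Big(\tr Y^4-2\sum_ar_a^2+\frac23\sum_{a,b}Y_{ab}^4\Big)+o(1/N).\qedhere
\]
\end{proof}

\begin{lemma}\label{cube}
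The measures $\rho_K$ have the following properties.
\begin{itemize}
\item[(a)] $\int e^{t\Delta}d\rho_K$ is bounded in $N$, for each real $t$.
\item[(b)] For each $\epsilon>0$, $\rho_K\big(|A-s|+|D-s^2|+|M-2s^2|>\epsilon\big)\to0$.
\item[(c)] If $\chi$ is a subsequential weak limit of the law of $\Delta$ under $\rho_K$, then $\int e^{tu}\chi(du)\le\int e^{tu}\chi_0(du)$ for all real $t$. If equality holds for one $t$, then $\chi=\chi_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ be distributed according to $\rho_K$, let $g$ be independent with law $\gamma_1$, and put $y=\beta_1x+g$. Dropping the indicator of $\G_K$, we bound the density of $y$ by
\[
(2\pi s)^{-m/2}\,\nu\Big(e^{\beta_1^2|x|^2/2-|y-\beta_1x|^2/2}\Big)=(2\pi s)^{-m/2}e^{-|y|^2/2}\zeta(y)^N .
\]
Put $K'=K+4\sqrt K+3$. By Lemma \ref{gauss}(a), $y\in\G_{K'}$ with conditional probability $1-o(1)$, uniformly in $x\in\G_K$. By Lemma \ref{onesite} and (\ref{typical}),
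\begin{equation}\label{dominate}
\text{on }\G_{K'}\text{ the law of }y\text{ is at most }\ e^{\beta_1^3\Delta+e_N}\gamma_s,
\end{equation}
where the functions $e_N$ are uniformly bounded and tend to zero in $\gamma_s$-probability.

(a) Given $x$, with probability at least $1/2$ we have both $y\in\G_{K'}$ and $|\Delta(y)-\beta_1^3\Delta(x)|\le C$, by Lemma \ref{gauss}. Hence
\[
\int e^{t\Delta}d\rho_K\le C_t\int_{\G_{K'}}e^{(t\beta_1^{-3}+\beta_1^3)\Delta}d\gamma_s,
\]
which is bounded.

(b) By Lemma \ref{gauss}(a), $(A,D,M)(y)$ is close in probability to the image of $(A,D,M)(x)$ under
\[
(A,D,M)\mapsto\big(\beta_1^2A+1,\ \beta_1^4D+2\beta_1^2A+1,\ \beta_1^4M+4\beta_1^2A+2\big).
\]
This affine map has a bounded inverse and fixes $(s,s^2,2s^2)$. So if $(A,D,M)(x)$ is $\epsilon$-far from that point, then with conditional probability at least $1/2$ we have $y\in\G_{K'}$ and $(A,D,M)(y)$ is $c\epsilon$-far from it. Such $y$ have vanishing mass, by (\ref{dominate}), (\ref{typical}) and the Cauchy-Schwarz inequality.

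(c) For a finite measure $\chi$, let $\mathcal T\chi$ be its image under $u\mapsto\beta_1^3u$, convolved with $\cN(0,v(1-\beta_1^6))$. We have
\[
\frac\tau6\big(3\beta_1^4s^2+3\beta_1^2s+1\big)=v(1-\beta_1^6).
\]
So by (b) and Lemma \ref{gauss}(b), the law of $\Delta(y)$ converges to $\mathcal T\chi$ along the subsequence. Passing to the limit in (\ref{dominate}),
\[
\mathcal T\chi\le e^{\beta_1^3u}\,\cN(0,v)(du)=e^{v\beta_1^6/2}\,\cN(\beta_1^3v,v)=\mathcal T\chi_0 .
\]
Integrating $e^{tu/\beta_1^3}$ on both sides and cancelling the common Gaussian factor gives the inequality. Equality for one $t$ forces $\mathcal T\chi=\mathcal T\chi_0$. Since the Fourier transform of a Gaussian has no zeros, $\chi=\chi_0$.
\end{proof}

\subsection{The approximation in total variation}

We now put the pieces together. By Proposition A(iii) and (R3), uniformly on $\G_K$,
\[
F(x)=F(0)\exp\Big(\frac{\beta_1^2}2|x|^2+\kappa\Delta+c_1A+c_2M+o(1)\,(1+|\Delta|)\Big).
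\]
Set
\[
k_N=F(0)\,s^{m/2}e^{c_1s+2c_2s^2},\qquad\mathcal Z=\int e^{\kappa u}\chi_0(du)=e^{\frac v2(\beta_1^6+2\kappa+\kappa^2)} .
\]
Under both $\rho_K$ and $\rho_K^\circ$, the functions $A$ and $M$ are bounded and concentrated, and $\Delta$ has bounded exponential moments. Therefore
\begin{equation}\label{bothways}
\big\|k_N^{-1}F\one_{\G_K}\nu-e^{\kappa\Delta}\rho_K\big\|_1\to0,\qquad\big\|k_N^{-1}F\one_{\G_K}\nu^\circ-e^{\kappa\Delta}\rho^\circ_K\big\|_1\to0 .
\end{equation}
The second relation and (\ref{twoids}) give $k_N\le\mathcal Z^{-1}+o(1)$. The first relation and (\ref{oneside}) then give
\begin{equation}\label{below}
\big\|\big(\one_{\G_K}P-\mathcal Z^{-1}e^{\kappa\Delta}\rho_K\big)_+\big\|_1\to0 .
\end{equation}

Apply (\ref{below}) with any $K_1>K$ in place of $K$. By Lemma \ref{cube}(a,b) we get $P(\G_{K_1}\setminus\G_K)\to0$, and then (\ref{tight}) yields $P(\G_K)\to1$. On the other hand, by Lemma \ref{cube}(a,c), the measure $\mathcal Z^{-1}e^{\kappa\Delta}\rho_K$ has mass at most $1+o(1)$. So the negative part in (\ref{below}) also vanishes, and the mass tends to one. This is the case of equality in Lemma \ref{cube}(c), with $t=\kappa$, so every subsequential limit $\chi$ is $\chi_0$.

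The approximating measure does not depend on $\Lambda$, so we may average over the spectrum. We have proved the following

\begin{theorem}\label{normalform}
Let $J$ be regular with parameters $(\beta_1,\kappa)$, and let $n^3/N\to\tau\in(0,\infty)$. Put $s=1/(1-\beta_1^2)$ and $v=\tau\lim s^3/6$, and fix $K>2\lim s^2$. Then
\[
\Big\|P_{N,n}-s^{-m/2}\exp\Big(\frac{\beta_1^2}2|x|^2+\kappa\Delta-\frac v2\big(\beta_1^6+2\kappa+\kappa^2\big)\Big)\one_{\G_K}\,\nu\Big\|_1\to0 .
\]
Under $P_{N,n}$, $A\to s$ in probability and $\Delta\Rightarrow\cN\big((1+\kappa)v,\,v\big)$.
\end{theorem}

\begin{remark}
The theorem describes the law of all $nN$ spins, not only that of their overlaps. The restriction to $\G_K$ cannot be dropped: without it, the configurations in which all replicas coincide would already give $e^{\beta_1^2|x|^2/2}\nu$ a mass of order $e^{cNn^2}$.
\end{remark}

\section{Telling the network from the spin glass}

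\subsection{The threshold}

Consider two regular sequences with the same $\beta_{1,N}$ and with second parameters $\kappa<\kappa'$, and let $n^3/N\to\tau\in(0,\infty)$. By Theorem \ref{normalform}, their laws are approximated by two measures whose ratio is
\[
\exp\Big((\kappa'-\kappa)\big(\Delta-\bar\Delta\big)\Big),\qquad\bar\Delta=\Big(1+\frac{\kappa+\kappa'}2\Big)v .
\]
Hence the total variation distance is attained, up to $o(1)$, on the event $\{\Delta>\bar\Delta\}$. The two limit laws of $\Delta$ give
\begin{equation}\label{general}
d_{TV}(P_{N,n},P'_{N,n})\to\erf\Big(|\kappa-\kappa'|\sqrt{v/8}\Big).
\end{equation}
If $\kappa=\kappa'$ the approximating measures coincide, so (\ref{general}) still holds.

Discarding replicas cannot increase the distance. Therefore the limit is $0$ when $n^3/N\to0$, and it is $1$ when $n^3/N\to\infty$ and $\kappa\ne\kappa'$. Inserting the parameters (\ref{parameters}), we arrive at our main result.

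\begin{theorem}\label{threshold}
Let $p/N\to\alpha\in(0,\infty)$ and $0<\beta<1/(1+\sqrt\alpha)$. Compare the network with Gaussian patterns with the SK model at $\beta_1=\beta\sqrt{p/N}/(1-\beta)$. If $n^3/p\to t\in[0,\infty]$, then
\[
\lim_{N\to\infty}d_{TV}\big(P^{NN}_{N,n},P^{SK}_{N,n}\big)=\erf\left(\sqrt{\frac t{48}}\,\Big(\frac{\alpha\beta^2}{(1-\beta)^2-\alpha\beta^2}\Big)^{3/2}\right).
\]
For $0<t<\infty$, the smallest possible sum of the two error probabilities is asymptotically attained by deciding for the network when
\[
N\sum_{a<b<c}q_{ab}q_{bc}q_{ca}>\Big(1+\frac{\beta_1^3}{2\sqrt\alpha}\Big)\frac{n^3}{6N(1-\beta_1^2)^3}.
\]
\end{theorem}

\begin{remark}
For a directly observed $n\times n$ Wishart matrix with $p$ degrees of freedom, the limiting distance from the matching GOE is $\erf(\sqrt{t/48})$ \cite{RR}. So, for this test, $n$ configurations are worth as much as a block of the synaptic matrix, diagonal included, of side $n\beta_1^2/(1-\beta_1^2)$. This factor diverges as the critical line of \cite{BGGT} is approached.
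\end{remark}

\subsection{Other temperatures and other loads}

It remains to see whether a different SK temperature could do better. Take any regular sequence and any $n\to\infty$. Given $J$, the variable $\frac n{n-1}A$ is a $U$-statistic with mean $\Omega(x_{12}^2)$ and variance at most $C\,\Omega(x_{12}^4)/n$. By Lemma \ref{second}, $A-\Omega(x_{12}^2)\to0$ in probability. Choosing $n\sim N^{1/3}$ and using Theorem \ref{normalform}, we find that $\Omega(x_{12}^2)\to s$ in probability. Consequently
\begin{equation}\label{thermometer}
A\to\frac1{1-\beta_1^2}\quad\text{in probability, for every sequence }n\to\infty .
\end{equation}

Thus $A$ separates two regular sequences whose $\beta_1$ have different limits. If instead an SK temperature has the same limit as the $\beta_1$ of the network, Theorem \ref{normalform} gives the same limit law for $\Delta$ as before, and the test of Theorem \ref{threshold} has the same errors. Finally, (\ref{general}) also compares two networks. We collect these facts in the next

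\begin{theorem}\label{others}
Assume the hypotheses of Theorem \ref{threshold}.
\begin{itemize}
\item[(a)] Let $P'_{N,n}$ come from an SK model whose inverse temperature converges to some $\beta'\in(0,1)$. Then $\liminf d_{TV}(P^{NN}_{N,n},P'_{N,n})$ is at least the limit in Theorem \ref{threshold}. If $\beta'\ne\sqrt\alpha\beta/(1-\beta)$, the distance tends to $1$ whenever $n\to\infty$.
\item[(b)] Let $P'_{N,n}$ come from a second network with limiting load $\alpha'\in(0,\infty)$, $\alpha'\neq\alpha$, whose noise level is chosen so that it has the same $\beta_1$ for each $N$. If $n^3/N\to\tau\in[0,\infty]$, then
\[
d_{TV}\big(P^{NN}_{N,n},P'_{N,n}\big)\to\erf\left(\sqrt{\frac\tau{48}}\,\Big|\frac1{\sqrt\alpha}-\frac1{\sqrt{\alpha'}}\Big|\,\Big(\frac{\beta_1^2}{1-\beta_1^2}\Big)^{3/2}\right).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The annealed region is thus foliated by the curves on which $\beta_1$ is constant. By (\ref{thermometer}), any diverging number of configurations identifies the curve. With $o(N^{1/3})$ configurations nothing can be learned about the position along it.
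\end{remark}

\section{Conclusions and Outlook}

The temperature $\beta_1$ entered \cite{BGGT} as a parameter that completes a square in a sum rule. We have shown that, strictly inside the annealed region, it also has an operational meaning. The SK model at $\beta_1$ reproduces the whole law of $o(p^{1/3})$ configurations of the network. At the scale $p^{1/3}$ the memories become visible, and the triangles of overlaps carry all the information about them.

Our proof does not cover the critical line or the region beyond it. Formula (\ref{main}) suggests that a bounded number of replicas suffices in the critical window. Binary patterns, which lack rotational invariance, and loads $p/N\to\infty$ are also left open. In the latter case one would like to know whether (\ref{main}) persists until $n$ is comparable with $N$.

\section*{Appendix.\\Spherical Integrals of Growing Rank}

Here the spectrum is deterministic and satisfies (R1). Put
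\[
\ell(z)=\frac1N\sum_i\ln(z-\lambda_i),\qquad\Psi(\theta)=\min_{z\ge z_*}\{\theta z-\ell(z)\}-1-\ln\theta,\qquad\theta>0 .
\]
The minimizer is $z(\theta)=\max(z_*,G_{\mu_N}^{-1}(\theta))\le z_*+1/\theta$, and $\Psi'(\theta)=z(\theta)-1/\theta$. So $\Psi'=R_N$ for $\theta<G_{\mu_N}(z_*)$, and $\Psi''=\theta^{-2}$ above that value. Near $\theta=1$ the functions $z(\theta)$ and $\Psi(\theta)$ are analytic, and they converge with all their derivatives as $N\to\infty$.

\begin{propositionA}
For $N$ large the following hold.
\begin{itemize}
\item[(i)] For $\epsilon>0$ and $\theta_1,\theta_2\in[\epsilon,2]$,
\[
I(\diag(\theta_1,\theta_2))\le C_\epsilon\,I(1)^2\,e^{\frac N2(\Psi(\theta_1)+\Psi(\theta_2)-2\Psi(1))}.
\]
\item[(ii)] The covariance matrix of the spherical model satisfies $\|\Sigma^\circ\|_\op\le C$.
\item[(iii)] If $n^3/N\to\tau\in(0,\infty)$, there are constants $c_1,c_2$ such that, for every $K$ and uniformly in $x\in\G_K$,
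\[
\ln\frac{F(x)}{F(0)}=\frac{R_N'(1)}2|x|^2+\frac{R_N''(1)}2\Delta(x)+c_1A(x)+c_2M(x)+o(1).
\]
\end{itemize}
\end{propositionA}

\begin{proof}
Let $Q=\diag(\theta_1,\dots,\theta_k)$ with $\theta_a\ge\epsilon$, and $z_a=z(\theta_a)$. Take independent centered Gaussian vectors $S_1,\dots,S_N\in\R^k$, where $S_i$ has covariance $C_i=\diag\big((z_a-\lambda_i)^{-1}\big)_{a\le k}$. By the polar decomposition of Lebesgue measure on $N\times k$ matrices \cite[Chapter 2]{muir}, the density of $N^{-1}\sum_iS_iS_i^T$ at $Q$ is
\[
\frac{(N/2)^{Nk/2}}{\Gamma_k(N/2)}\,(\det Q)^{(N-k-1)/2}\,e^{\frac N2\sum_a(\ell(z_a)-\theta_az_a)}\,I(Q),
\]
where $\Gamma_k$ is the multivariate Gamma function. Computing the same density by Fourier inversion, we obtain
\begin{equation}\label{repr}
I(Q)=a_{N,k}\,(\det Q)^{(k+1)/2}\,e^{\frac N2\sum_a\Psi(\theta_a)}\,\cJ(Q),\qquad\cJ(Q)=\int\phi(T)\,dT .
\end{equation}
The integral is over symmetric $k\times k$ matrices, and
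\[
\phi(T)=e^{-\frac\ii2\sqrt N\tr TQ}\prod_{i=1}^N\det\Big(\mathrm{Id}-\frac{\ii\,T_i}{\sqrt N}\Big)^{-1/2},\qquad T_i=C_i^{1/2}TC_i^{1/2}.
\]
The constant $a_{N,k}$ depends only on $N$ and $k$. For fixed $k$, Stirling's formula shows that it stays between two positive constants. The diagonal entries of the $C_i$ also stay between two positive constants, whence
\begin{equation}\label{modulus}
|\phi(T)|=\prod_i\det\big(\mathrm{Id}+T_i^2/N\big)^{-1/4}\le\big(1+c\|T\|_F^2/N\big)^{-N/4}.
\end{equation}

(i) For $k=2$, (\ref{modulus}) gives $\cJ(Q)\le C_\epsilon$. For $k=1$ and $Q=1$ we have $N^{-1}\sum_iC_i=1$, so $\phi$ converges to a Gaussian function. By dominated convergence $\cJ(1)$ has a positive limit. Now use (\ref{repr}).

(ii) For $k=1$ and $Q=1$, the spherical Boltzmann state is the law of $S=(S_i)$ conditioned on $|S|^2=N$. Its covariance is diagonal by symmetry. Let $\pi$ and $\pi_i$ be the densities of $|S|^2$ and $|S|^2-S_i^2$. The estimates just used give $\pi(N)\ge cN^{-1/2}$ and $\sup\pi_i\le CN^{-1/2}$. Hence
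\[
\Sigma^\circ_{ii}=\frac{\E\big[S_i^2\,\pi_i(N-S_i^2)\big]}{\pi(N)}\le C .
\]

(iii) Take any sequence $x\in\G_K$, let $k=n$, and let $\theta_a=1+\delta_a$ be the eigenvalues of $\mathrm{Id}+x/\sqrt N$. Then
\begin{equation}\label{deltas}
\sum_a\delta_a=0,\quad n\sum_a\delta_a^2=\frac{n^3}NA,\quad N\sum_a\delta_a^4=\frac{n^3}NM,\quad\max_a|\delta_a|=O(N^{-1/4}).
\end{equation}
Here $N^{-1}\sum_iC_i=Q$, so $\ln\phi$ has no linear term. Write
\[
w_{a_1\dots a_l}=\frac1N\sum_i\prod_{j=1}^l(z_{a_j}-\lambda_i)^{-1}.
\]
Uniformly in the indices, this converges to $w_l=\int(G_\mu^{-1}(1)-\lambda)^{-l}d\mu$. Taylor's formula gives $\ln\phi(T)=-\frac14\sum_{a,b}w_{ab}T_{ab}^2+\mathcal E(T)$, where
\begin{align*}
\mathcal E(T)={}&-\frac{\ii}{6\sqrt N}\sum_{a,b,c}w_{abc}T_{ab}T_{bc}T_{ca}+\frac1{8N}\sum_{a,b,c,d}w_{abcd}T_{ab}T_{bc}T_{cd}T_{da}\\
&+O\big(N^{-3/2}(\tr T^4)^{5/4}\big).
\end{align*}
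Let $\cJ_0(Q)$ be the integral of the Gaussian factor. It is a constant depending only on $n$, times $\prod_{a\le b}w_{ab}^{-1/2}$, and it is at least $C^{-n^2}$. We claim that
\begin{equation}\label{ratio}
\frac{\cJ(Q)}{\cJ_0(Q)}\to\exp\Big(-\frac{\tau w_3^2}{3w_2^3}+\frac{\tau w_4}{4w_2^2}\Big),
\end{equation}
a positive limit that does not depend on the sequence $x$.

We first discard large $T$. The dimension $d=n(n+1)/2$ is $o(N)$, so
\[
\int\big(1+c\|T\|_F^2/N\big)^{-N/8}dT=\Big(\frac{\pi N}c\Big)^{d/2}\frac{\Gamma(N/8-d/2)}{\Gamma(N/8)}\le C^{n^2}.
\]
By (\ref{modulus}), the region $\|T\|_F>Hn$ contributes at most $e^{-cH^2n^2/16}C^{n^2}$ to $\cJ$. This is $o(\cJ_0)$ for a large fixed $H$.

Under the normalized Gaussian factor, $T_{ab}=W_{ab}/\sqrt{w_{ab}}$ with $W$ an $n\times n$ GOE matrix. For $H$ large, $\|T\|_F\le Hn$ with probability tending to one. All mixed moments of the entries of $W$ are nonnegative, and $\E(\tr W^3)^2=O(n^3)$, $\E(\tr W^4)^2=O(n^6)$. Hence replacing the coefficients of the cubic and quartic terms of $\mathcal E$, written in the variables $W_{ab}$, by their limits costs $o(1)$ in $L^2$. For the same reason $\E\tr T^4=O(n^3)$, so the remainder vanishes in probability. Since $n^{-3/2}\tr W^3\Rightarrow\cN(0,24)$ and $n^{-3}\tr W^4\to2$ in probability \cite{joh,RR}, we conclude that
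\[
\mathcal E(T)\Rightarrow\ii\,\cN\Big(0,\frac{2\tau w_3^2}{3w_2^3}\Big)+\frac{\tau w_4}{4w_2^2}.
\]

For uniform integrability, use $\ln(1+u)\ge u-u^2/2$ in the identity in (\ref{modulus}). On $\|T\|_F\le Hn$ this gives
\[
|e^{\mathcal E(T)}|\le e^{C\tr T^4/N}\le e^{C'\|T\|_\op^2/n}.
\]
The matrix $T$ has independent centered Gaussian entries with bounded variances. So the probability that $\|T\|_\op>u$ is at most $e^{-cu^2}$ for $u\ge C\sqrt n$ \cite{versh}, and the last bound has a bounded second moment. This proves (\ref{ratio}).

It remains to expand the explicit factors in (\ref{repr}). We have $\ln w_{ab}=h(\theta_a,\theta_b)$, where $h$ is symmetric and its derivatives converge uniformly near $(1,1)$. Since $\sum_a\delta_a=0$, the linear and the mixed quadratic terms cancel, and
\[
\sum_{a\le b}\big[h(\theta_a,\theta_b)-h(1,1)\big]=\frac n2\,\partial_1^2h(1,1)\sum_a\delta_a^2+O\Big(\sum_a\delta_a^2+n\sum_a|\delta_a|^3\Big).
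\]
By (\ref{deltas}) this is a constant multiple of $A$, up to $o(1)$. The same holds for $\frac{n+1}2\ln\det Q$. Finally,
\[
\frac N2\sum_a\big[\Psi(\theta_a)-\Psi(1)\big]=\frac{R_N'(1)}2|x|^2+\frac{R_N''(1)}2\Delta+\frac{\tau R_\mu'''(1)}{48}M+o(1).
\]
Dividing (\ref{repr}) by its value at $x=0$ and using (\ref{ratio}) proves (iii).
\end{proof}

\end{document}
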